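# Ex Post Price of Anarchy and the Limits of Multiplicative Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shilov, Nax and Bolognani use multiplicative smoothness to bound the Nash welfare Price of Anarchy (PoA) of weighted single-choice welfare games with power law utilities of integer degree at most $p$. Their bound $2^p$ covers all coarse correlated equilibria when welfare is evaluated *ex ante*, on expected payoffs. We determine what remains of it *ex post*, for the expected Nash welfare of the realized outcome. In these games, with at most $n$ players of equal weight, the worst-case ex post PoA is $\Theta_p(n^{p(1-2^{-p})})$ for correlated equilibria, and it is infinite for coarse correlated equilibria once $n\ge3$. For mixed Nash equilibria, equal weights and an unrestricted number of players, it is $\Theta((p/e)^p)$. With arbitrary weights, the mixed PoA lies between $(p/e)^p$ and $O((2p)^p)$, and the exact exponent of $n$ for correlated equilibria is $p(1-1/\kappa_p)$. Here $\kappa_p=\Theta(\sqrt p\,2^p)$ is given by a variational formula in the retention envelope. Every lower bound holds at every outcome in the support of the equilibrium.

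## I. Introduction

An equilibrium can look optimal under Nash welfare although every outcome it produces is far from optimal. This paper measures how far. We first recall the guarantee at stake, then the modeling choice behind it, and then the related work.

Smoothness bounds on the utilitarian PoA extend from pure to coarse correlated equilibria [2], but they presuppose comparable utilities. Shilov, Nax and Bolognani [1] remove this assumption by passing to weighted Nash welfare and a multiplicative smoothness condition. For single-choice welfare games with power law utilities of degree at most $p$, they obtain the bound $2^p$ for all coarse correlated equilibria. The same constant had been shown by Bilò et al. [3] to be tight for pure equilibria of the cost-minimization analogue.

Nash welfare is nonlinear, so it matters whether expectations are taken before or after aggregation. This distinction is classical in social choice [4], [5]. The authors of [1] point it out and adopt the ex ante order. Invariance does not force this choice, since the ex post ratio is also unaffected by player-specific units. The ex post order is the relevant one for a designer who cares about the allocation that is actually implemented.

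A small example shows the difference. Let $2m$ identical players choose among $m+1$ resources, each with unit value shared equally by its users. A mediator gives $m$ random players a resource each and sends the rest to the remaining resource, with labels permuted at random. Obeying yields more than $1/2$ in expectation and deviating yields at most $1/2$, so this is a correlated equilibrium. Its ex ante welfare is at least that of the best allocation. Yet every realization has Nash welfare $1/\sqrt m$, while the optimum is at least $1/2$.

The idea of hiding a crowd on a random resource comes from the makespan lower bound of Blum et al. [6] for no-regret play on identical links; see also [7]. For makespan, one overloaded link suffices. For Nash welfare, a polynomial loss needs a constant fraction of the total weight in the crowd, and that fraction sets the exponent. Our main technical task is to find the largest sustainable fraction and to prove that no other equilibrium gives a larger exponent. Nonlinearity on the players' side is studied for auctions in [8]. We know of no earlier ex post Nash welfare bounds for randomized equilibria of the present games.

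*Contributions.* (i) We find the exact exponent of the ex post PoA of correlated equilibria, for equal and for arbitrary weights. For $p\ge2$ the two exponents differ (Sections III-A to III-C). (ii) We show that coarse correlated equilibria admit no ex post bound with three or more players (Section III-D). (iii) We show that the ex post PoA of mixed equilibria is bounded independently of $n$ but is superexponential in $p$. For equal weights we determine it up to an absolute constant (Section IV).

| Equilibrium | Ex ante [1] | Ex post, equal weights | Ex post, arbitrary weights |
|---|---|---|---|
| Pure | $\le 2^p$ | $\le 2^p$ [1] | $\le 2^p$ [1] |
| Mixed (supremum over $n$) | $\le 2^p$ | $\Theta((p/e)^p)$ | $(p/e)^p$ to $O((2p)^p)$ |
| Correlated ($p$ fixed) | $\le 2^p$ | $\Theta_p(n^{p(1-2^{-p})})$ | $n^{p(1-1/\kappa_p)+o(1)}$ |
| Coarse correlated ($n\ge3$) | $\le 2^p$ | $\infty$ | $\infty$ |

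## II. Framework

### A. Game model and equilibrium

Fix an integer $p\ge1$. Each resource $j$ in a finite set $\mathcal M$ has a utility $f_j(x)=\sum_{d=0}^p\alpha_{jd}x^{-d}$, with nonnegative coefficients that are not all zero. Player $i\in\{1,\dots,n\}$ has weight $w_i>0$ and picks one resource from a nonempty set $S_i\subseteq\mathcal M$. A profile $s$ induces loads $k_j(s)=\sum_{i:s_i=j}w_i$ and payoffs $\pi_i(s)=f_{s_i}(k_{s_i}(s))$.

All our examples have $S_i=\mathcal M$, as in [1]. Our upper bounds allow any $S_i$ and use only the property
$$
f_j(x)\ \ge\ f_j(x+y)\ \ge\ \psi(y/x)f_j(x)\qquad(x>0,\ y\ge0),\tag{1}
$$
where $\psi(u)=(1+u)^{-p}$ is the *retention envelope* of [1].

**Definition II.1 (Equilibria).** Let $\sigma$ be a distribution over profiles. When $\Pr(s_i=j)>0$, put $U_{ij}=\mathbb E[\pi_i(s)\mid s_i=j]$.

- $\sigma$ is a *correlated equilibrium* (CE) if $U_{ij}\ge\mathbb E[\pi_i(l,s_{-i})\mid s_i=j]$ for all such $i,j$ and all $l\in S_i$.
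- A *mixed Nash equilibrium* (MNE) is a CE that is a product distribution.
- $\sigma$ is a *coarse correlated equilibrium* (CCE) if $\mathbb E\pi_i(s)\ge\mathbb E\pi_i(l,s_{-i})$ for all $i$ and $l\in S_i$. Every CE is a CCE.

### B. Ex post Price of Anarchy

With $w_{\rm tot}=\sum_iw_i$, the Nash welfare is $W(s)=\prod_i\pi_i(s)^{w_i/w_{\rm tot}}$. Let $s^\star$ maximize it, and write $W^\star=W(s^\star)$ and $o_j=k_j(s^\star)$. The guarantee of [1] is that every CCE satisfies $\prod_i(\mathbb E\pi_i)^{w_i/w_{\rm tot}}\ge2^{-p}W^\star$.

**Definition II.2 (Ex post PoA).** For an equilibrium concept $\mathcal E$ and a class of games $\mathcal G$,
$$
\mathrm{PoA}^{\rm post}_{\mathcal E}(\mathcal G)=\sup_{G\in\mathcal G}\ \sup_{\sigma\in\mathcal E(G)}\frac{W^\star}{\mathbb E_{s\sim\sigma}W(s)} .
$$

Let $\mathcal G_p(n)$ be the class of the above games with at most $n$ players, and $\mathcal G_p^{=}(n)$ its subclass with equal weights. We omit $n$ when the number of players is unrestricted.

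*Remark II.3.* Our upper bounds hold with the smaller denominator $\exp\mathbb E\log W(s)$. Our lower bounds hold with the larger denominator $\max_{s\in\operatorname{supp}\sigma}W(s)$. The results therefore apply to every evaluation between these two.

### C. Reduction to a Jensen gap

For the upper bounds, rescale the weights and the arguments of the $f_j$ so that $w_{\rm tot}=n$. Equal weights then equal $1$.

Draw $s\sim\sigma$ and, independently, a player $I$ with $\Pr(I=i)=w_i/n$. Put
$$
J=s_I,\qquad w=w_I,\qquad k=k_J(s),\qquad U=U_{IJ},
$$
so that $w\le k\le n$. Let $\mu_j=\mathbb Ek_j$. When $\mu_j>0$, let $\mathbb E_j$ denote expectation conditional on $J=j$. Then $\Pr(J=j)=\mu_j/n$ and
$$
\mathbb E_j\,\phi(k)=\mathbb E[k_j\phi(k_j)]/\mu_j\tag{2}
$$
for every function $\phi$, with terms at $k_j=0$ read as zero. The *Jensen gap* of $\sigma$ is
$$
\Gamma=\mathbb E\log\big(U/f_J(k)\big)=\mathbb E\log U-\mathbb E\log W(s).
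$$

**Lemma II.4.** Every CE satisfies $\log W^\star-\mathbb E\log W(s)\le p\log2+\Gamma$.

*Proof.* We first recall the smoothness argument of [1]. If $s_i^\star=j$, then (1) gives $\pi_i(s_i^\star,s_{-i})\ge f_j(k_j+o_j)\ge\psi(k_j/o_j)\pi_i(s^\star)$. By concavity, $\sum_{j:o_j>0}\frac{o_j}{n}\log(1+k_j/o_j)\le\log2$. Hence, for every $s$,
$$
\sum_i\frac{w_i}{n}\log\pi_i(s_i^\star,s_{-i})\ \ge\ \log W^\star-p\log2 .\tag{3}
$$
The CE condition and Jensen's inequality give $\log U_{ij}\ge\mathbb E[\log\pi_i(s_i^\star,s_{-i})\mid s_i=j]$. Averaging and applying (3) yields $\mathbb E\log U\ge\log W^\star-p\log2$. ∎

We also use the nonincreasing function $D_j(x)=\mathbb Ef_j(k_j+x)$. A player of weight $x$ who commits to resource $j$ earns at least $D_j(x)$. By (1) and convexity of $\psi$,
$$
D_j(x)\ \ge\ f_j(x)\,\mathbb E\psi(k_j/x)\ \ge\ f_j(x)\,\psi(\mu_j/x).\tag{4}
$$
Below, *Chebyshev's inequality* means that two monotone functions of one random variable have nonnegative covariance if they move in the same direction, and nonpositive covariance otherwise. We write $\log^+x=\max\{\log x,0\}$.

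## III. Correlated Play

### A. The lottery constant

Suppose that a resource with utility $x^{-p}$ carries a random load $K$. A player of weight $x$ who joins it keeps, in expectation, the fraction $\mathbb E\psi(K/x)$ of the payoff she would have alone. She therefore accepts any lottery that leaves her alone with at least this probability.

**Definition III.1 (Lottery constant).** For a random variable $K\ge0$ and $x>0$, let $g_K(x)=1/\mathbb E\psi(K/x)$. Define
$$
\kappa(K)=\frac{\mathbb E[K\,g_K(K)]}{\mathbb EK},\qquad \kappa_p=\sup_K\kappa(K),
$$
where the supremum is over finitely supported $K>0$.

A constant $K$ gives $\kappa_p\ge2^p$. Moving an atom at zero to a point $\eta\downarrow0$ shows that
$$
\mathbb E[Kg_K(K)]\le\kappa_p\,\mathbb EK\tag{5}
$$
also holds for finitely supported $K\ge0$, with the term at $K=0$ read as zero.

**Lemma III.2.** We have $\kappa_1=2$, and $\kappa_p>2^p$ for $p\ge2$. Moreover $\kappa_p\le4\sqrt p\,2^p$ and $\kappa_p=\Omega(\sqrt p\,2^p)$.

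*Proof.* Jensen's inequality gives $g_K(x)\le(1+\mathbb EK/x)^p$. For $p=1$ this yields $\kappa(K)\le2$.

For $p\ge2$, let $K$ equal $t<1$ with probability $\eta$, and $1$ otherwise. At $\eta=0$, the quantity $\mathbb E[Kg_K(K)]$ equals $2^p$, and its derivative in $\eta$ is
$$
t(1+1/t)^p-4^p(1+t)^{-p}\ \ge\ t^{1-p}-4^p .
$$
This is positive for small $t$. Since $\mathbb EK\le1$, we get $\kappa_p>2^p$.

For the upper bound, scale $K$ so that $\mathbb EK=1$. For $x\ge1$ we have $g_K(x)\le2^p$, so these values contribute at most $2^p$. Split $(0,1)$ into the intervals $Q_r=[e^{-(r+1)/\sqrt p},e^{-r/\sqrt p})$, $r\ge0$. For $x,y\in Q_r$, the bound $\cosh t\le e^{t^2/2}$ gives
$$
\psi(y/x)=(x/y)^{p/2}\Big(2\cosh\big(\tfrac12\log\tfrac yx\big)\Big)^{-p}\ \ge\ 2^{-p}e^{-1/8}(x/y)^{p/2}.
$$
If $\Pr(K\in Q_r)>0$, it follows that $g_K(x)\le2^pe^{1/8}x^{-p/2}/\mathbb E[K^{-p/2}\mathbf 1_{K\in Q_r}]$ on $Q_r$. Thus $\mathbb E[Kg_K(K)\mathbf 1_{K\in Q_r}]\le2^pe^{1/8}e^{-r/\sqrt p}$. Summing over $r$,
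$$
\kappa(K)\le2^p\big(1+e^{1/8}(1+\sqrt p)\big)\le4\sqrt p\,2^p .
$$

For the lower bound, let $K$ have density $\frac p2x^{p/2-1}$ on $(0,1)$. Extending the integral to $(0,\infty)$ gives $\mathbb E\psi(K/x)\le\frac p2x^{p/2}\,\mathrm B(\frac p2,\frac p2)$, where $\mathrm B$ is the Beta function. Hence $\mathbb E[Kg_K(K)]\ge1/\mathrm B(\frac p2,\frac p2)$. Round $K$ up to a multiple of $1/N$, which keeps its mean at most $1$, and let $N\to\infty$. Fatou's lemma gives $\kappa_p\ge1/\mathrm B(\frac p2,\frac p2)$. By Stirling's formula, the right side is asymptotic to $2^p\sqrt{p/(8\pi)}$. ∎

### B. Lower bound

**Theorem III.3 (Hidden crowd).** Let $K>0$ be finitely supported with rational probabilities. For all large $n$, some game in $\mathcal G_p(n)$ with identical resources has a CE in which every realized profile satisfies
$$
W^\star/W(s)=\Omega_{p,K}\big(n^{p(1-1/\kappa(K))}\big).
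$$
The players' weights are the values of $K$. In particular, $K\equiv1$ gives equal weights and the exponent $p(1-2^{-p})$.

*Proof.* Let $K$ take the value $v_r$ with probability $q_r>0$, and let $m$ be a large multiple of the common denominator of the $q_r$. Take $m+1$ resources with utility $x^{-p}$. For each $r$, take $n_r=\lfloor mq_r\,g_K(v_r)\rfloor$ players of weight $v_r$. Since $g_K>1$, we have $n_r>mq_r$ for large $m$.

For each $r$, choose $mq_r$ players of weight $v_r$ uniformly at random and make each of them a singleton block. All remaining players form one block, the *crowd*, whose weight is $\Theta(m)$. Assign the $m+1$ blocks to the resources by an independent uniformly random bijection.

Fix a player $i$ of weight $v_r$. Her recommendation $s_i$ is independent of the partition into blocks. Conditional on any recommendation, obeying therefore yields more than
$$
\frac{mq_r}{n_r}\,v_r^{-p}\ \ge\ \frac{v_r^{-p}}{g_K(v_r)}\ =\ \mathbb E(K+v_r)^{-p}.
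$$
Given the partition and $s_i$, the block on any other fixed resource is uniform among the $m$ blocks that do not contain $i$. If $i$ is in the crowd, the weight of that block is distributed as $K$. Otherwise, one occurrence of $v_r$ is replaced by the crowd's weight, which is at least $v_r$ for large $m$. In both cases deviating yields at most $\mathbb E(K+v_r)^{-p}$. So the distribution is a CE.

The total weight is $m\,\mathbb E[Kg_K(K)]-O(1)$, and the singletons carry weight $m\,\mathbb EK$. The crowd thus holds the share $1-1/\kappa(K)-O(1/m)$ of the weight. Its members receive $\Theta(m^{-p})$ and the singletons receive $\Theta(1)$. Hence every realization has $W(s)=\Theta(m^{-p(1-1/\kappa(K))})$.

There are $\Theta(m)$ players, so spreading them evenly keeps all loads $O(1)$. This shows $W^\star=\Omega(1)$. Finally, choose $m=\Theta(n)$ so that there are at most $n$ players. ∎

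*Remark III.4.* This CE has rational probabilities, so it is the empirical distribution of a periodic sequence of profiles. Along that sequence, every player's average swap regret vanishes, and the welfare loss occurs in every round. We do not claim that any particular learning algorithm selects this sequence.

### C. Matching upper bound

A general CE may combine unequal resources with loads and weights at many scales. We show that this cannot increase the exponent. In this subsection, set $\kappa=2^p$ if the weights are equal and $\kappa=\kappa_p$ otherwise. In both cases $\kappa\ge2^p\ge\max\{2,p\}$.

Define the *normalized payoff*
$$
Y=f_J(k)/D_J(w).
$$
In a CCE we have $\mathbb E\pi_i\ge D_j(w_i)$ for all $j\in S_i$. Thus $Y\ge\pi_i(s)/\mathbb E\pi_i$ on the event $I=i$, and
$$
\mathbb E[Y\mid I]\ \ge\ 1 .\tag{6}
$$
The next lemma limits how much one resource can contribute to (6).

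**Lemma III.5.** Fix $j$ with $\mu=\mu_j>0$, write $f=f_j$, and condition on $J=j$. For every $T>0$:

(a) $Y\le2^pf(k)/f(x)$ whenever $x\ge\max\{\mu,w\}$. In particular, $Y\le\kappa$ when $k\ge\mu$.

(b) $\mathbb E_j[Y\mathbf 1_{k\le T}]\le\kappa T/\mu$ and $\mathbb E_j[(Y/\kappa-1)\mathbf 1_{k\le T}]\le\mu/T$.

(c) $\mathbb E_j[Y\mathbf 1_{w\le T}]\le1+2\kappa T/\mu$.

*Proof.* (a) By (4), $D_j(w)\ge D_j(x)\ge2^{-p}f(x)$. For the second claim take $x=k$.

(b) Let $\theta=\Pr(k_j\le T)$. If $\theta=0$, both left sides vanish. Otherwise, let $K$ have the law of $k_j$ conditional on $k_j\le T$. We claim that
$$
\mathbb E_j[Y\mathbf 1_{k\le T}]\le\kappa\,\mathbb EK/\mu .\tag{7}
$$
For arbitrary weights, (4) gives $D_j(w)\ge D_j(k)\ge\theta f(k)/g_K(k)$. Hence $Y\le g_K(k)/\theta$, and (7) follows from (2) and (5). For equal weights, $f(k)\le2^pf(k+1)$ and $D_j(1)\ge\theta\,\mathbb Ef(K+1)$. By (2) and Chebyshev's inequality,
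$$
\mathbb E_j[Y\mathbf 1_{k\le T}]\le\frac{2^p}{\mu}\cdot\frac{\mathbb E[Kf(K+1)]}{\mathbb Ef(K+1)}\le\frac{2^p\,\mathbb EK}{\mu}.
$$
This proves (7). The first bound in (b) follows from $\mathbb EK\le T$. For the second, (2) gives $\mathbb E_j\mathbf 1_{k\le T}=\theta\,\mathbb EK/\mu$, so the left side is at most $(1-\theta)\mathbb EK/\mu$. Now use $\mathbb EK\le\mu$ and Markov's inequality $1-\theta\le\mu/T$.

(c) By (b), the event $k\le T$ contributes at most $\kappa T/\mu$. On the event $w\le T<k$, we have $D_j(w)\ge D_j(T)$ and
$$
f(k)\le(1+T/k)^pf(k+T)\le(1+2^pT/k)f(k+T),
$$
where the last step uses convexity of $(1+u)^p$ on $[0,1]$. By (2) and Chebyshev's inequality, this event contributes at most
$$
\frac{\mathbb E[(k_j+2^pT)f(k_j+T)]}{\mu D_j(T)}\ \le\ 1+\frac{2^pT}{\mu}.\qquad∎
$$

**Theorem III.6 (CE bound).** Let $\gamma=p(1-1/\kappa)$. Every CE of an $n$-player game in $\mathcal G_p$ satisfies
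$$
W^\star\le e^{6p}\,n^{\gamma}\,\exp\mathbb E\log W(s).
$$

*Proof.* As in primal-dual PoA analysis [9], we add the constraints (6) to the objective with player-specific multipliers. Put $\hat w=\max\{w,1\}$. Since $\log(n/\hat w)$ is a nonnegative function of $I$,
$$
\Gamma\ \le\ \mathbb E\Big[\log\frac{U}{f_J(k)}+\frac p\kappa\log\frac n{\hat w}\,(Y-1)\Big].\tag{8}
$$
Condition on $J=j$, and write $f=f_j$, $\mu=\mu_j$ and $\hat\mu=\max\{\mu,1\}$. Define
$$
L=\log\frac n{\hat\mu},\qquad a=\log^+\frac{\hat\mu}{\hat w},\qquad b=\log^+\frac{\hat w}{\hat\mu},\qquad x=\max\{\hat\mu,w\},\qquad Z=\log^+\frac{f(x)}{f(k)} .
$$
Then $\log(n/\hat w)=L+a-b$. The conditional expectation of the integrand in (8) is therefore at most $A_1+A_2$, where
$$
A_1=\mathbb E_j\Big[\log\frac U{f(x)}+\frac p\kappa a(Y-1)\Big],\qquad
A_2=\mathbb E_j\Big[Z+\frac p\kappa(L-b)(Y-1)\Big].
$$

*Step 1: scales below the mean load.* We claim that
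$$
f(k)/f(x)\le(1+\mu/k)\,e^{(p-1)a}\,(\hat w/w)^p .\tag{9}
$$
If $x=w$, the left side is at most $1$. Otherwise $x=\hat\mu>w$, and (1) bounds the left side by $\max\{1,\hat\mu/k\}^p$. If $\mu\le1$, this is at most $w^{-p}=(\hat w/w)^p$. If $\mu>1$, it is at most $(1+\mu/k)(\mu/w)^{p-1}$, and $\mu/w=e^a\hat w/w$. This proves (9).

Now $U=\mathbb E_j[f(k)\mid I]$, the variables $x,a,w$ are functions of $I$, and $\mathbb E_j[1+\mu/k]\le2$ by (2). So (9) and Jensen's inequality give
$$
\mathbb E_j\log\frac U{f(x)}\le\log2+(p-1)\,\mathbb E_ja+p\,\mathbb E_j\log\frac{\hat w}{w}.
$$
Next, $a=\int_1^{\hat\mu}\mathbf 1_{w\le T}\,dT/T$, so Lemma III.5(c) gives $\mathbb E_j[aY]\le\log\hat\mu+2\kappa$. Since $0\le a\le\log\hat\mu$ and $\kappa\ge\max\{2,p\}$,
$$
\Big(p-1-\frac p\kappa\Big)\mathbb E_ja+\frac p\kappa\log\hat\mu\ \le\ \max\Big\{p-1,\frac p\kappa\Big\}\log\hat\mu\ \le\ \gamma\log\hat\mu .
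$$
Combining these bounds,
$$
A_1\le\gamma\log\hat\mu+2p+\log2+p\,\mathbb E_j\log(\hat w/w).\tag{10}
$$

*Step 2: scales above the mean load.* Let $H=\log^+(k/\hat\mu)$. We use three pointwise facts.

- $Z+pb\le pH$. If $w\le\hat\mu$, then $b=0$ and $x=\hat\mu$, and this is (1). Otherwise $Z\le p\log(k/w)$ and $b=\log(w/\hat\mu)$.
- If $H=0$, then $Z=b=0$ by the first fact. If $H>0$, then $Y\le\kappa$ by Lemma III.5(a).
- $ZY/\kappa\le1/e$, because Lemma III.5(a) gives $Y\le\kappa e^{-Z}$ when $Z>0$.

These facts imply
$$
Z+\frac p\kappa b(1-Y)\ \le\ (Z+pb)\Big(1-\frac Y\kappa\Big)+\frac{ZY}\kappa\ \le\ pH\Big(1-\frac Y\kappa\Big)+\frac1e .
$$
Also $\frac p\kappa L(Y-1)=\gamma L+pL(Y/\kappa-1)$. Therefore
$$
A_2\le\gamma L+\frac1e+p\,\mathbb E_j\big[(L-H)(Y/\kappa-1)\big].
$$
Since $L-H=\int_{\hat\mu}^n\mathbf 1_{k\le T}\,dT/T$, Lemma III.5(b) bounds the last expectation by $\int_{\hat\mu}^n\mu T^{-2}dT\le1$. Hence
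$$
A_2\le\gamma L+p+1/e.\tag{11}
$$

*Step 3: averaging.* Add (10) and (11), use $\log\hat\mu+L=\log n$, and average over $j$. Because $\mathbb E\log(\hat w/w)=\frac1n\sum_iw_i\log^+(1/w_i)\le1/e$, we obtain
$$
\Gamma\le\gamma\log n+3p+\log2+(p+1)/e .
$$
Lemma II.4 completes the proof, since $3p+(p+1)(\log2+1/e)\le6p$. ∎

**Corollary III.7.** For fixed $p\ge1$ and $n\to\infty$,
$$
\mathrm{PoA}^{\rm post}_{\rm CE}(\mathcal G_p^{=}(n))=\Theta_p\big(n^{p(1-2^{-p})}\big),\qquad
\mathrm{PoA}^{\rm post}_{\rm CE}(\mathcal G_p(n))=n^{p(1-1/\kappa_p)+o(1)} .
$$
For $p=1$ both quantities are $\Theta(\sqrt n)$. For $p\ge2$ the second exponent is strictly larger than the first.

*Proof.* The value $\kappa(K)$ is continuous in the probabilities of $K$, so rational probabilities suffice to approach $\kappa_p$. Now combine Theorems III.3 and III.6 with Lemma III.2. ∎

### D. Coarse correlated equilibria

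The bound on $\Gamma$ above used only the CCE condition. The stronger CE condition entered through Lemma II.4, and it cannot be dropped. It is known that a CCE can use strictly dominated actions (see, e.g., [10]). This is enough to remove every ex post guarantee.

**Theorem III.8.** For every $p\ge1$, $\mathrm{PoA}^{\rm post}_{\rm CCE}(\mathcal G_p^{=}(3))=\infty$.

*Proof.* Take three unit-weight players and the utilities $f_1(x)=f_2(x)=x^{-p}$ and $f_3(x)=\varepsilon x^{-p}$, with $0<\varepsilon\le1$. Assign players to resources by a uniformly random bijection. Each player expects $(2+\varepsilon)/3$. Committing to resource 1 or 2 yields $\frac13+\frac23\,2^{-p}\le\frac23$, and committing to resource 3 yields at most $\varepsilon$. So this is a CCE. Every realization has welfare $\varepsilon^{1/3}$, whereas $W^\star\ge2^{-2p/3}$. Let $\varepsilon\to0$. ∎

## IV. Independent Play

Under independent randomization the loss no longer grows with $n$. However, a player may choose a typically crowded resource because of a small chance of finding it empty. We first bound the value of that chance.

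### A. Negative moments

**Lemma IV.1.** There is an absolute constant $C\ge1$ such that, with $M_p=C(p/e)^p$, every finite sum $V$ of independent $[0,1]$-valued random variables satisfies
$$
(1+\mathbb EV)^p\,\mathbb E(1+V)^{-p}\le M_p .
$$

*Proof.* We begin with a standard Poisson comparison. Let $\lambda=\mathbb EV$. By convexity, $\mathbb Ee^{-tV}\le\exp(-\lambda(1-e^{-t}))$ for $t\ge0$, and the right side is the Laplace transform of a Poisson variable of mean $\lambda$. Since $(1+v)^{-p}=\frac1{(p-1)!}\int_0^\infty t^{p-1}e^{-t(1+v)}dt$, it suffices to bound
$$
\sum_{l\ge0}\frac{e^{-\lambda}\lambda^l(1+\lambda)^p}{l!\,(l+1)^p}.
$$
For $\lambda<1$ this sum is at most $2^p$. Assume $\lambda\ge1$.

For $l>p$ we have $(l+p)!\le2^p\,l!\,(l+1)^p$. These terms thus total at most $2^p(1+\lambda)^p\lambda^{-p}\le4^p$.

For $l\le p$, maximizing over $\lambda$ gives
$$
e^{-\lambda}(1+\lambda)^{p+l}\le e\Big(\frac{p+l}e\Big)^{p+l}\le e\,(p/e)^p(2p)^l .
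$$
Separating the ranges $l=0$, $1\le l\le7$ and $l\ge8$,
$$
\sum_{l\ge0}\frac{(2p)^l}{l!\,(l+1)^p}\le1+7(2p)^72^{-p}+(e^2/9)^p,
$$
which is bounded uniformly in $p$. The lemma follows because $4^p=O((p/e)^p)$. ∎

### B. Mixed equilibrium bounds

**Theorem IV.2 (MNE bound).** There is an absolute constant $C'$ such that, for all $p\ge1$,
$$
(p/e)^p\le\mathrm{PoA}^{\rm post}_{\rm MNE}(\mathcal G_p^{=})\le C'(p/e)^p,\qquad
(p/e)^p\le\mathrm{PoA}^{\rm post}_{\rm MNE}(\mathcal G_p)\le C'(2p)^p .
$$

*Proof.* *Lower bound.* Take $n=pm$ unit-weight players, each choosing uniformly among $m\ge2$ resources with utility $x^{-p}$. Their common expected payoff $c$ is at least the probability of being alone, which is $(1-1/m)^{pm-1}$. Add one unused resource with constant utility $c$. The profile is an MNE, and $W^\star\ge c$. By convexity of $x\log x$, every realization has $W(s)\le(n/m)^{-p}=p^{-p}$. Letting $m\to\infty$ gives the bound $(p/e)^p$.

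*The gap of one player.* Fix an MNE and a resource $j$ with $\mu=\mu_j>0$. Write $f=f_j$, $\xi_i=\Pr(s_i=j)$ and $X_i=w_i+\sum_{l\ne i}w_l\mathbf 1_{s_l=j}$. By independence, $X_i$ has the law of $k_j$ given $s_i=j$. Hence
$$
\Gamma_j:=\mathbb E_j\log\frac U{f(k)}=\sum_{i:\xi_i>0}\frac{w_i\xi_i}{\mu}\,\Gamma_{ij},\qquad
\Gamma_{ij}:=\log\mathbb Ef(X_i)-\mathbb E\log f(X_i)\ge0 .
$$
By (1), both $f$ and $h(x)=x^{-p}/f(x)$ are nonincreasing. Chebyshev's and Jensen's inequalities give $\mathbb EX_i^{-p}\ge\mathbb Ef(X_i)\cdot\exp\mathbb E\log h(X_i)$. Therefore
$$
\Gamma_{ij}\le\log\mathbb EX_i^{-p}+p\,\mathbb E\log X_i\le\log\big((\mathbb EX_i)^p\,\mathbb EX_i^{-p}\big).\tag{12}
$$

*Arbitrary weights.* Order the players so that $w_1\le\dots\le w_n$, and put $\nu_i=\sum_{l\le i}w_l\xi_l$. We have $X_i\ge w_i(1+V)$, where $V=\sum_{l<i}(w_l/w_i)\mathbf 1_{s_l=j}$. For $\xi_i>0$,
$$
\frac{\mathbb EX_i}{w_i(1+\mathbb EV)}=\frac{\mu+w_i(1-\xi_i)}{\nu_i+w_i(1-\xi_i)}\le\frac\mu{\nu_i}.
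$$
By (12) and Lemma IV.1, $\Gamma_{ij}\le\log M_p+p\log(\mu/\nu_i)$. Moreover,
$$
\sum_{i:\xi_i>0}\frac{\nu_i-\nu_{i-1}}\mu\log\frac\mu{\nu_i}\le\int_0^1\log\frac1t\,dt=1 .
$$
So $\Gamma_j\le\log M_p+p$ for every $j$, and the same bound holds for $\Gamma$. Lemma II.4 now bounds the PoA by $(2e)^pM_p=C(2p)^p$.

*Equal weights.* Here (12) and Lemma IV.1 give $0\le\Gamma_j\le\log M_p$. It remains to avoid the factor $2^p$ in Lemma II.4. Put $R_j=o_j\log(f_j(o_j)/D_j(1))$, with $R_j=0$ if $o_j=0$. In an MNE, every defined $U_{il}$ equals $\mathbb E\pi_i$, which is at least $D_{s_i^\star}(1)$. Also $R_j\le0$ when $\mu_j=0$. Consequently,
$$
n\big(\log W^\star-\mathbb E\log W(s)\big)\le\sum_{j:\mu_j>0}(R_j+\mu_j\Gamma_j).\tag{13}
$$
We claim that $R_j\le4p\mu/\rho$, where $\rho=e^{\Gamma_j/p}$. We may assume $o=o_j\ge1$. By (4), $D_j(1)\ge D_j(o)\ge f(o)\psi(\mu/o)$, so $R_j\le p\mu$. This proves the claim if $\rho\le4$.

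Suppose $\rho>4$. Since $k_j+1\le2X_i$, we have $D_j(1)\ge2^{-p}U_{ij}$ whenever $\xi_i>0$. Averaging the logarithms gives
$$
\log D_j(1)\ge\Gamma_j+\mathbb E_j\log f(k)-p\log2 .
$$
Next, $f(k)\ge f(k+o)\ge f(o)\psi(k/o)$, and $\mathbb E_jk\le\mu+1$ by independence. Thus $\mathbb E_j\log f(k)\ge\log f(o)-p\log(2+\mu/o)$. It follows that
$$
R_j\le po\log\frac{4+2\mu/o}{\rho}\le po\log\Big(1+\frac{2\mu}{o\rho}\Big)\le\frac{2p\mu}\rho ,
$$
which proves the claim.

The function $t\mapsto t+4pe^{-t/p}$ is convex, so on $[0,\log M_p]$ it is largest at an endpoint. Using $\sum_j\mu_j=n$ and $M_p^{1/p}\ge p/e$ in (13), we get
$$
\log W^\star-\mathbb E\log W(s)\le\max\{4p,\ \log M_p+4e\}.
$$
Since $e^{4p}=O((p/e)^p)$, the proof is complete. ∎

## V. Conclusion

In single-choice welfare games with power law utilities, the uniform guarantee of [1] depends on ex ante evaluation. Ex post, the worst-case loss is superexponential in the degree for mixed equilibria, polynomial in the number of players for correlated equilibria, and unbounded for coarse correlated equilibria. The lower bounds are explicit equilibria of the model in [1], so no refinement of the smoothness method can avoid them. Selecting the best outcome in the support does not help either, although that step always recovers a utilitarian guarantee.

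The cause is the players' attitude to risk. If they maximized $\mathbb E\log\pi_i$, inequality (3) would give the ex post bound $2^p$ for every CCE. Players who maximize $\mathbb E\pi_i$ accept lotteries that Nash welfare penalizes heavily.

Two questions remain open for arbitrary weights. We have no closed form for $\kappa_p$ when $p\ge2$, and our bounds for mixed equilibria differ by a factor of order $(2e)^p$. It would also be useful to know which natural learning dynamics avoid the equilibria constructed here.
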